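# How Much Lies Beyond Point Predictions? Minimax Summaries for Distribution-Informed Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-informed prediction-powered inference (DiPPI) conditions on a predictive distribution $Q$, which in practice is often reduced to a summary first. We ask how much efficiency a summary can lose in the worst case over estimating equations, and which summary loses least. We assume that the response follows $Q$ with probability $1-\delta$ and is otherwise arbitrary. Even when $\delta=0$, any fixed list of moments and quantiles can forfeit the whole benefit of almost perfect predictions. In contrast, $m$ independent draws from $Q$ lose at most an explicit amount $g(m)$, and we show that this is optimal in two senses. First, for $\delta>0$, $\lceil 1/\delta\rceil$ draws are exactly minimax among all summaries with finitely or countably many values. Second, for a response with $K\to\infty$ values, no summary with $o(K^{m+1})$ values improves on $m$ draws. The minimax loss with $K^\alpha$ values therefore converges to the step function $g(\lfloor\alpha\rfloor)$. The guarantee is attained by an estimator that requires neither a flexible regression model nor knowledge of $\delta$.

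## 1 Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023a) uses model predictions for many unlabeled observations to sharpen an estimate based on few labeled ones. Zhang, Zhang and He (2026) observe that systems such as large language models return a whole predictive distribution $Q$ for each observation. Their method, DiPPI, regresses the estimating function on the covariates and a representation $\Phi(Q)$. For continuous responses, they suggest starting with the mean, the standard deviation and a few quantiles.

Their theory identifies when a summary of $Q$ loses nothing for a given estimand. It does not say how large the loss can otherwise be, or how to choose $\Phi$. This choice matters when a corpus is annotated once and analyzed many times, because the summary is then fixed before the estimands are known.

As an example, consider ratings on a three-point scale. Half of the reviews are lukewarm, and $Q$ correctly puts all its mass on 2. The others are strongly worded but possibly sarcastic, and $Q$ correctly splits its mass between 1 and 3. The predictive mean is always 2, so it is useless for estimating the share of extreme ratings. Adding the predictive variance repairs this example, but we show that similar examples defeat every continuous summary of less than full dimension. A single random draw from $Q$ also repairs the example, and it carries a guarantee for every estimand.

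In this paper, we study the largest factor by which a summary inflates the oracle asymptotic variance of DiPPI. We allow a fraction $\delta$ of the conditional law of the response to differ arbitrarily from $Q$. We bound the inflation for $m$ independent draws and then prove two matching lower bounds. The first shows that miscalibration causes saturation: no finite-valued summary, however large, has a better worst case than $\lceil1/\delta\rceil$ draws. The second shows that, on a large response space, extra storage is of no use in the worst case until it is nearly enough for another whole draw. In both bounds, the competing summary may inspect $Q$ exactly, share randomness with the analyst, and be followed by oracle recalibration.

### 1.1 Related Work

DiPPI builds on power tuning (Angelopoulos et al., 2023b) and recalibration (Ji et al., 2025). Wang and Li (2026) find empirically that probability vectors give more efficient inference than their modes. Persson et al. (2026) show how averaging repeated model outputs reduces noise in a surrogate outcome, and Anshumann et al. (2025) advocate sampled tokens over top-$k$ probabilities for distillation. A loss of order $1/m$ from $m$ draws is familiar from multiple imputation (Rubin, 1987), and our upper bound is a linear shrinkage argument in the manner of Bühlmann (1967). These works do not establish optimality among all summaries.

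The closest lower bound we know is due to Gopalan et al. (2025). They show that a one-way message about a distribution on $K$ points needs $\Omega(\varepsilon^{-2}\log K)$ bits to let a receiver estimate bounded expectations within $\varepsilon$. Sending draws is thus optimal up to a constant factor for additive error. For the variance criterion of DiPPI, we obtain the exact limiting risk, locate each of its jumps up to an additive number of bits, and treat miscalibration. Our proof combines the partition technique of Göös et al. (2017), a second-moment calculation like that of Mossel et al. (2022), and the beta priors of Hodges and Lehmann (1950).

## 2 Summaries of a Predictive Distribution

Let $X$ be a covariate vector, $Y\in\mathcal Y\subseteq\mathbb R$ a response, and $Q$ a predictive distribution on $\mathcal Y$. Write $K=|\mathcal Y|\ge2$, which may be infinite. We call the joint law of $(X,Y,Q)$ the population. We observe $n$ copies of $(X,Y,Q)$ and $N$ copies of $(X,Q)$, all independent, with $n/N\to r\in(0,\infty)$. The target $\theta^\star\in\mathbb R^d$ solves $\mathbb E\,U_{\theta^\star}(X,Y)=0$, and we abbreviate $U=U_{\theta^\star}(X,Y)$.

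**Assumption 1.** The function $U_\theta$ is continuously differentiable on a closed ball $\mathcal B$ around $\theta^\star$ in the interior of the parameter space. The matrix $H=\mathbb E\nabla_\theta U_{\theta^\star}(X,Y)$ is nonsingular, and $\mathbb E\{\|U\|^2+\sup_{\theta\in\mathcal B}\|\nabla_\theta U_\theta(X,Y)\|^2\}<\infty$.

Let $W$ be an auxiliary variable observed in both samples. Given a correction $h_\theta(X,W)$ with the same smoothness and moments as $U_\theta$, consider the local root of
$$
\frac1n\sum_{i=1}^n\{U_\theta(X_i,Y_i)-h_\theta(X_i,W_i)\}+\frac1{n+N}\sum_{i=1}^{n+N}h_\theta(X_i,W_i)=0 .
$$
By Theorem 1 of Zhang et al. (2026), whose proof applies to any such $W$, this root is asymptotically normal with covariance
$$
\Sigma(h)=\frac1{1+r}H^{-1}\big[\operatorname{Cov}(U-h_{\theta^\star})+r\operatorname{Cov}(U)\big]H^{-\top}. \tag{1}
$$
The minimum is attained at $h_{\theta^\star}=\mathbb E(U\mid X,W)$, and we denote it by $\Sigma_W$. In particular, $\Sigma_Q$ is the oracle covariance of DiPPI.

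### 2.1 Worst-case efficiency loss

A *summary* is a measurable function $\Phi(Q,\omega)$, where the seed $\omega$ is drawn afresh for each observation, independently of the data. The analyst observes $T=(\omega,\Phi(Q,\omega))$. The summary has *size* at most $M$ if $\Phi(\cdot,\omega)$ takes at most $M$ values for each $\omega$, so the seed is free. It is *deterministic* if it does not use the seed.

**Assumption 2.** For a given $\delta\in[0,1)$, the conditional law of $Y$ given $(X,Q)$ is $(1-\delta)Q+\delta R$, where the distribution $R$ may depend arbitrarily on $(X,Q)$.

Equivalently, $Q$ overstates no conditional probability by more than a factor $1/(1-\delta)$. It may understate probabilities without limit. For instance, reporting 0.99 for a binary answer whose true probability is 0.8 is compatible with $\delta=0.2$.

For fixed $r$ and $\delta$, define
$$
G(\Phi)=\sup\ \frac{a^\top\Sigma_Ta}{a^\top\Sigma_Qa}-1 .
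$$
The supremum is over populations and estimating functions satisfying Assumptions 1–2, and over $a$ with $a^\top\Sigma_Qa>0$. We always have $0\le G(\Phi)\le1/r$. The upper end corresponds to a summary that is useless while $Q$ is as good as labeling all $n+N$ observations.

### 2.2 Deterministic summaries

**Theorem 1.** *Let $\Phi$ be deterministic.*

*(a) Suppose $\Phi$ takes values in $\mathbb R^q$. Suppose also that, for some mutually singular distributions $F_1,\dots,F_{q+2}$, the map $w\mapsto\Phi(\sum_jw_jF_j)$ is continuous on the set of strictly positive probability vectors. Then $G(\Phi)=1/r$.*

*(b) If $K\to\infty$ and the size $M$ of $\Phi$ satisfies $\log M=o(K)$, then $G(\Phi)\to1/r$.*

*(c) If $K<\infty$ and $\Phi(Q)$ is a mode of $Q$, then*
$$
1+G(\Phi)=\frac{1+r}{r+(1-\delta)/K}.
$$

Part (a) covers every continuous summary of $K$ class probabilities with fewer than $K-1$ coordinates. Taking the $F_j$ uniform on adjacent intervals, it also covers any finite list of moments and quantiles of a continuous response. Thus a mean, a standard deviation and five quantiles can fail completely on histograms with nine bins, even when $Q$ is the true conditional distribution.

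### 2.3 Random draws and matrix calibration

Let $\Phi_m$ be the unordered collection of $m$ independent draws $\widetilde Y_1,\dots,\widetilde Y_m$ from $Q$. For finite $K$, its size is at most $\binom{K+m-1}{m}\le K^m$. Define
$$
\kappa=(1-\delta)(1+r),\qquad m_0=\frac{\kappa}{\delta(1+r-\delta)},
$$
with $m_0=\infty$ if $\delta=0$. Note that $m_0<1/\delta$ when $\delta>0$. Set
$$
g(m)=
\begin{cases}
\big\{\sqrt{m\kappa}+\sqrt{r(1-m\delta)}\big\}^{-2}, & 0\le m\le m_0,\\[4pt]
\dfrac{\delta}{1+r-\delta}, & m\ge m_0 .
\end{cases} \tag{2}
$$
The two expressions agree at $m_0$, because $1+r-\delta=\kappa+r\delta$. The function starts at $g(0)=1/r$ and decreases strictly until $m_0$.

**Theorem 2.** *Suppose Assumptions 1–2 hold and $m\ge1$. Let*
$$
\bar U_\theta=\frac1m\sum_{j=1}^mU_\theta(X,\widetilde Y_j),\qquad c=\{\kappa\, g(m)\min(m,m_0)\}^{1/2}.
$$
*Then $\Sigma(c\bar U)\preceq\{1+g(m)\}\Sigma_Q$. In particular, $G(\Phi_m)\le g(m)$.*

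The bound does not depend on the response space, the covariates or the estimating function. The weight $c$ depends on $\delta$, but the matrix calibration of Zhang et al. (2026) removes the need to know it.

**Corollary 3.** *In the setting of Theorem 2, suppose $\operatorname{Cov}(\bar U_{\theta^\star})\succ0$. Run Algorithm 1 of Zhang et al. (2026) with three folds of asymptotically equal size, replacing each fitted regression by $\bar U_\theta$ evaluated at the corresponding pilot estimate. The resulting estimator is asymptotically normal, with covariance at most $\{1+g(m)\}\Sigma_Q$.*

### 2.4 Optimality of random draws

Independent sampling might seem wasteful when $Q$ is available exactly, since one could stratify the draws or round the probabilities finely. Our main results show that such devices do not improve the worst case.

**Theorem 4.** *Let $\delta>0$ and $2\le K\le\infty$. Every summary with finitely or countably many values satisfies*
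$$
G(\Phi)\ge\frac{\delta}{1+r-\delta}.
$$
*Equality holds for $\Phi_m$ whenever $m\ge m_0$, and hence for $m=\lceil1/\delta\rceil$.*

The remaining loss arises because the errors of the prediction system may depend on details of $Q$ that the summary omits. As $\delta\to1$, the bound tends to $1/r$. Some link between $Q$ and $Y$, such as Assumption 2, is therefore necessary for any such summary to have a nontrivial guarantee.

The next theorem also covers $m<m_0$, and in particular every $m$ when $\delta=0$.

**Theorem 5.** *For each integer $m\ge0$, there is a constant $C=C(m,r,\delta)$ with the following property. For all finite $K$ and $M$, there exist a population satisfying Assumption 2 and a bounded function $u$ such that, for the estimand $\mathbb E\,u(X,Y)$, every summary of size at most $M$ has*
$$
\frac{\Sigma_T}{\Sigma_Q}-1\ \ge\ g(m)-C\left(\frac{M}{K^{m+1}}\right)^{1/(4m+5)}. \tag{3}
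$$

A single population and a single estimand work for all summaries. The bound therefore applies even to a summary of $Q$ designed with full knowledge of both.

**Corollary 6.** *(a) Let $G^\star(K,M)$ be the infimum of $G(\Phi)$ over summaries of size at most $M$. If $m$ is fixed, $K\to\infty$ and $\binom{K+m-1}{m}\le M=o(K^{m+1})$, then $G^\star(K,M)\to g(m)$. In particular, for every real $\alpha\ge0$,*
$$
\lim_{K\to\infty}G^\star(K,\lfloor K^\alpha\rfloor)=g(\lfloor\alpha\rfloor).
$$

*(b) Suppose $\mathcal Y$ is infinite and $m\ge1$. Every summary that reports $m$ points of the support of $Q$, with or without their probabilities, satisfies $G(\Phi)\ge g(m)=G(\Phi_m)$.*

By part (a), the best use of $2.99\log_2K$ bits is asymptotically no better than two draws. Part (b) is an exact minimax statement that applies to continuous responses. Its competitors include quantiles at fixed or random levels, stratified and antithetic sampling, and reporting the $m$ most probable responses.

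**Remark 1.** The lower bounds on $G(\Phi)$ all hold for populations without covariates, so letting $\Phi$ depend on $X$ does not change them. If there are no covariates and $\Phi$ may be tuned to the population, though not to the estimand, we have a weaker bound. For $m\ge1$, there is one population with $\delta=0$ on which every summary of size $o(K^{m+1})$ loses at least $\{4m(1+r)-2\}^{-1}-o(1)$ for some estimand. Since $g(m)\le\{m(1+r)\}^{-1}$ when $\delta=0$, such tuning reduces the worst-case loss by at most a factor of four.

## 3 Numerical Illustration

Table 1 evaluates our formulas at $K=20$ and $r=0.1$, one of the configurations in the wine-rating study of Zhang et al. (2026). The entries are worst-case variance ratios and are not estimates for those data.

**Table 1.** Values of $1+G(\Phi)$. The entries for draws are upper bounds, and they are exact where they equal the last row.

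| Summary | $\delta=0$ | $\delta=0.1$ | $\delta=0.2$ | $\delta=0.5$ |
|---|---|---|---|---|
| Any continuous deterministic summary in $\mathbb R^{18}$ | 11 | 11 | 11 | 11 |
| Mode | 7.33 | 7.59 | 7.86 | 8.80 |
| 1 draw | 1.54 | 1.60 | 1.67 | 2.07 |
| 2 draws | 1.31 | 1.35 | 1.40 | 1.83 |
| 5 draws | 1.14 | 1.17 | 1.22 | 1.83 |
| 10 draws | 1.08 | 1.10 | 1.22 | 1.83 |
| Infimum over all finite-valued summaries | 1 | 1.10 | 1.22 | 1.83 |

One draw takes the same storage as the mode and has a much smaller worst case. At $\delta=0.2$, five draws are already minimax among all finite-valued summaries.

## 4 Discussion

A predictive distribution can be worth far more than its mean, mode or quantiles. Under Assumption 2, it improves on $m$ sampled point predictions by at most the factor $1+g(m)$, and this guarantee is optimal in the senses of Theorem 4 and Corollary 6. Deterministic features may still do better for a particular estimand. Appending a few draws to them secures the oracle guarantee, because conditioning on more information cannot increase $\Sigma_T$.

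The constant in Theorem 5 is not optimized, and the bound is informative only for large $K$. We have not determined $G^\star(K,M)$ inside the transition windows, where $M$ is of order $K^{m+1}$ but too small to hold $m+1$ draws. The exact constant in Remark 1 also remains open.

# Appendix

## A Proofs

We first reduce to a scalar problem. Given $a$, let $u(x,y)=a^\top H^{-1}U_{\theta^\star}(x,y)$, and write $u=u(X,Y)$. Throughout the appendix,
$$
h=\mathbb E(u\mid X,Q),\qquad v=\operatorname{Var}(u\mid X,Q).
$$
Since the seed is independent of the data, (1) and the law of total variance give $(1+r)a^\top\Sigma_Qa=D$ and $(1+r)a^\top\Sigma_Ta=D+L$, where
$$
L=\mathbb E\operatorname{Var}(h\mid X,T),\qquad
D=r\operatorname{Var}(h)+(1+r)\mathbb Ev=(1+r)\operatorname{Var}(u)-\operatorname{Var}(h). \tag{4}
$$
The loss is thus $L/D$, and $L\le\operatorname{Var}(h)\le D/r$. Conversely, for any bounded $u$, the estimating function $U_\theta=u-\theta$ satisfies Assumption 1 and has loss $L/D$.

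Let $\mu$ and $\sigma^2$ be the mean and variance of $u(X,\cdot)$ under $Q$, and let $\mu+e$ be its mean under $R$. When $\delta=0$, terms involving $e$ are read as zero. The variance formula for a mixture gives
$$
h=\mu+\delta e,\qquad v\ge(1-\delta)(\sigma^2+\delta e^2), \tag{5}
$$
with equality if $R$ is a point mass. A population in which $Y$ has conditional law $Q$ satisfies Assumption 2 for every $\delta$, with $R=Q$.

### A.1 Proof of Theorem 1

Suppose $\Phi(F)=\Phi(F')$, and let $\Delta$ be the total variation distance between $F$ and $F'$. Choose a set $A$ with $F(A)-F'(A)=\Delta$. Take no covariates, let $Q$ equal $F$ or $F'$ with equal probabilities, draw $Y$ from $Q$, and set $u=\mathbf 1(Y\in A)$. Then $L=\operatorname{Var}(h)=\Delta^2/4$ and $\operatorname{Var}(u)\le1/4$. By (4),
$$
G(\Phi)\ge\frac{\Delta^2}{1+r-\Delta^2}. \tag{6}
$$

*Part (a).* The topological Radon theorem (Bajmóczy and Bárány, 1979) states that a continuous map from a simplex with $q+2$ vertices to $\mathbb R^q$ takes the same value at two points lying in disjoint faces. For $\varepsilon\in(0,1)$, apply it to
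$$
w\mapsto\Phi\Big(\sum_j\Big\{(1-\varepsilon)w_j+\frac{\varepsilon}{q+2}\Big\}F_j\Big).
$$
The two resulting mixtures have the same summary, and $\Delta=1-\varepsilon$. Let $\varepsilon\to0$ in (6).

*Part (b).* Form $k=\lfloor K/2\rfloor$ disjoint pairs of responses. Each $z\in\{0,1\}^k$ selects one response from each pair, and we let $F_z$ be uniform on the selection. The total variation distance between $F_z$ and $F_{z'}$ is $d_H(z,z')/k$, where $d_H$ is Hamming distance.

Let $Z$ be uniform on $\{0,1\}^k$. Some level set $B$ of $z\mapsto\Phi(F_z)$ has $\Pr(Z\in B)\ge1/M$. The function $d_H(\cdot,B)$ is 1-Lipschitz, so the bounded differences inequality (McDiarmid, 1989) gives
$$
1/M\le\Pr\{d_H(Z,B)=0\}\le\exp\big[-2\{\mathbb E\,d_H(Z,B)\}^2/k\big].
$$
The complementary vector $\mathbf 1-Z$ is also uniform, and hence
$$
\mathbb E\{d_H(Z,B)+d_H(\mathbf 1-Z,B)\}\le\sqrt{2k\log M}.
$$
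Thus $B$ contains two points at distance at least $k-\sqrt{2k\log M}$. Equation (6) applies with $\Delta\to1$.

*Part (c).* Let $\widehat Y$ be the mode and $\pi=(1-\delta)/K$. Given $(X,Q)$, the variable $\zeta=u(X,Y)-u(X,\widehat Y)$ vanishes with probability at least $\pi$. By Cauchy–Schwarz, $\{\mathbb E(\zeta\mid X,Q)\}^2\le(1-\pi)\mathbb E(\zeta^2\mid X,Q)$, so $v\ge\pi\,\mathbb E(\zeta^2\mid X,Q)$.

Put $v_T=\mathbb E\operatorname{Var}(u\mid X,\widehat Y)$. Then $\mathbb Ev\ge\pi\mathbb E\zeta^2\ge\pi v_T$ and $v_T\le\operatorname{Var}(u)$. Therefore,
$$
1+\frac LD=\frac{v_T+r\operatorname{Var}(u)}{\mathbb Ev+r\operatorname{Var}(u)}
\le\frac{v_T+r\operatorname{Var}(u)}{\pi v_T+r\operatorname{Var}(u)}\le\frac{1+r}{\pi+r}.
$$

For the reverse inequality, label the responses $1,\dots,K$, take no covariates, and let $u=\mathbf 1(Y\ne1)$. With probability $1-\varepsilon$, let $Q$ and $R$ be point masses at 1. Otherwise, let $Q$ give mass $1/K+\varepsilon$ to 1 and equal masses to the other responses, and let $R$ be a point mass at 2. The mode is always 1, so $v_T=\operatorname{Var}(u)$. With $\pi_\varepsilon=(1-\delta)(1/K+\varepsilon)$,
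$$
\frac{\mathbb Ev}{\operatorname{Var}(u)}=\frac{\pi_\varepsilon}{1-\varepsilon(1-\pi_\varepsilon)}\longrightarrow\pi
\qquad\text{as }\varepsilon\to0 .
$$
The upper bound is therefore attained in the limit. ∎

### A.2 Proof of Theorem 2

By Assumption 2, the law of $(X,\widetilde Y_j)$ is at most $(1-\delta)^{-1}$ times the law of $(X,Y)$. Hence $\bar U_\theta$ has the moments required for (1).

Write $g=g(m)$ and $t=\min(m,m_0)$. By (2), $g^{-1/2}=\sqrt{t\kappa}+\sqrt{r(1-t\delta)}$. It follows that $c^2=gt\kappa$ and $(1-c)^2=gr(1-t\delta)$, and so
$$
\frac{(1-c)^2}{r}+\frac{c^2\delta}{\kappa}=g,\qquad \frac{c^2}{m}\le g\kappa. \tag{7}
$$

Fix $a$, and let $\bar u=m^{-1}\sum_ju(X,\widetilde Y_j)$. Given $(X,Q)$, this variable has mean $\mu$ and variance $\sigma^2/m$, and it is independent of $Y$. By (5), Cauchy–Schwarz and (7),
$$
\begin{aligned}
\mathbb E\{(h-c\bar u)^2\mid X,Q\}
&=\{(1-c)h+c\delta e\}^2+c^2\sigma^2/m\\
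&\le g\,(rh^2+\kappa\delta e^2)+g\kappa\sigma^2\\
&\le g\,\{rh^2+(1+r)v\}.
\end{aligned}
$$
Since $\mathbb Eh=\mathbb Eu=0$, taking expectations gives $\mathbb E(h-c\bar u)^2\le gD$. Finally,
$$
(1+r)\,a^\top\Sigma(c\bar U)a\le\mathbb E(u-c\bar u)^2+r\operatorname{Var}(u)=D+\mathbb E(h-c\bar u)^2\le(1+g)D .
$$
This holds for every $a$, which proves the theorem. ∎

### A.3 Proof of Corollary 3

Theorem 2 of Zhang et al. (2026) states the following under Assumption 1. If the fitted functions converge in $L_2$, in probability, to a square-integrable $\nu$ with $\operatorname{Cov}(\nu)\succ0$, then their estimator is asymptotically normal with covariance $\Sigma(\Lambda\nu)$, where $\Lambda=\operatorname{Cov}(U,\nu)\operatorname{Cov}(\nu)^{-1}$.

Apply this result to the prediction system that returns the empirical distribution of the draws, with $\nu=\bar U_{\theta^\star}$. The convergence condition holds because the pilot estimates are consistent and, for $\theta\in\mathcal B$,
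$$
\mathbb E\|\bar U_\theta-\bar U_{\theta^\star}\|^2\le\frac{\|\theta-\theta^\star\|^2}{1-\delta}\,\mathbb E\sup_{\theta'\in\mathcal B}\|\nabla_\theta U_{\theta'}(X,Y)\|^2 .
$$
The matrix $\Lambda$ minimizes $\operatorname{Cov}(U-\Lambda\nu)$ in the positive semidefinite order. Hence $\Sigma(\Lambda\nu)\preceq\Sigma(c\nu)$, and Theorem 2 completes the proof. ∎

### A.4 Proof of Theorem 4

Label two of the responses 0 and 1, take no covariates, and let $u=\mathbf 1(Y=1)$. Fix an integer $b\ge2$ and put $\varepsilon=1/b$. Let $Z$ be uniform on $(0,1)$, and let $Q$ give mass $\varepsilon^2Z$ to 1 and the remaining mass to 0. Let $S_j$ indicate that the $j$th base-$b$ digit of $Z$ is zero. The $S_j$ are functions of $Q$, and they are independent Bernoulli$(\varepsilon)$ variables.

In population $j$, let $R$ be the point mass at $S_j$, so that
$$
h=(1-\delta)\varepsilon^2Z+\delta S_j .
$$
Write $L_j$ and $D_j$ for the quantities in (4). The law of $(Z,T)$ does not depend on $j$.

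Fix the seed. The summary then partitions the range of $Z$ into countably many cells. The variables $S_j-\varepsilon$ are orthogonal and have equal norms, so Bessel's inequality gives $\mathbb E(S_j\mid Z\in B)\to\varepsilon$ for every cell $B$ of positive measure. Thus $\mathbb E(S_j\mid T)\to\varepsilon$ almost surely, and also in $L_2$ by bounded convergence. The triangle inequality yields
$$
\sqrt{L_j}\ge\delta\,\|S_j-\mathbb E(S_j\mid T)\|_{2}-\varepsilon^2\longrightarrow\delta\sqrt{\varepsilon(1-\varepsilon)}-\varepsilon^2 .
$$

Next, $v=h(1-h)$, $\mathbb Eh\le\delta\varepsilon+\varepsilon^2$ and $\mathbb Eh^2\ge\delta^2\varepsilon$. Therefore,
$$
D_j\le(1+r)\mathbb Eh-\mathbb Eh^2\le\delta(1+r-\delta)\varepsilon+(1+r)\varepsilon^2 .
$$
Letting $j\to\infty$ and then $b\to\infty$ gives $G(\Phi)\ge\delta/(1+r-\delta)$.

The argument uses only distributions supported on two fixed responses. It therefore applies to $\Phi_m$ even when $\mathcal Y$ is uncountable. Theorem 2 gives equality for $m\ge m_0$. ∎

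### A.5 Proof of Theorem 5

The following lemma shows that a short message about $k$ hidden positions in an array is worth little more than the entries at $m$ of those positions. Write $[k]=\{1,\dots,k\}$.

**Lemma 7.** *Let $0\le m<k\le s<\ell$, where $m$, $k$ and $\ell$ are integers. Let $V\in\{0,1\}^k$ have any distribution, and let $J$ be uniform on $[\ell]^k$ and independent of $V$. Form a $k\times\ell$ array $X$ by setting $X_{i,J_i}=V_i$ and filling the other entries with independent fair bits. For $f:\{0,1\}^k\to[0,1]$, define*
$$
\beta_m=\min_{I\subseteq[k],\ |I|\le m}\mathbb E\operatorname{Var}\{f(V)\mid V_I\}.
$$
*Then every function $\psi$ on $[\ell]^k$ with at most $M$ values satisfies*
$$
\mathbb E\operatorname{Var}\{f(V)\mid X,\psi(J)\}\ge\beta_m-M(s/\ell)^{m+1}-\sqrt{k/s}.
$$

Lemma 7 is proved in Appendix A.6. To prove the theorem, we choose the dimensions of the array, construct a population for which $h=f(V)-1/2$, and evaluate $\beta_m/D$.

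*Step 1: dimensions.* Put $\rho=M/K^{m+1}$ and
$$
k=\lfloor\rho^{-1/(4m+5)}\rfloor .
$$
We may assume $k>2^{m+1}$, since otherwise the right side of (3) is negative for large enough $C$. Set $s=k^3$ and $\ell=\lfloor K/k\rfloor-2$. Because $M\ge1$, we have $K\ge k^{4+1/(m+1)}>2k^4$. Hence $\ell\ge K/(2k)>s$. Using $\rho\le k^{-(4m+5)}$,
$$
M(s/\ell)^{m+1}+\sqrt{k/s}\le\rho\,(2k^4)^{m+1}+\frac1k\le\frac{2^{m+1}+1}{k}. \tag{8}
$$

*Step 2: the population.* Since $k\ell+k+1\le K$, we can label $k\ell$ responses by the pairs $(i,j)\in[k]\times[\ell]$ and another $k+1$ responses by $y_0,\dots,y_k$. Generate $(V,J,X)$ as in Lemma 7. The array $X$ is the covariate, and
$$
Q\ \text{ is uniform on }\ \{(1,J_1),\dots,(k,J_k)\}.
$$
The pair $(X,Q)$ determines $V$, so $R$ may depend on $V$.

In each of three cases, we specify the law of $V$ together with $f$, $R$ and $u$, setting unspecified values of $u$ to zero. We then verify that
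$$
h=f(V)-\tfrac12,\qquad \frac{\beta_m}{D}\ge g(m)-\frac{C_1}{k},\qquad D\ge\frac1{C_1}, \tag{9}
$$
where $C_1$ depends only on $(m,r,\delta)$.

*Case $m=0$.* Let $V_1=\dots=V_k$ be a single fair bit. Take $f(V)=V_1$, $R=Q$ and $u(X,(i,j))=X_{ij}-1/2$. Then $u=h=V_1-1/2$, $\beta_0=1/4$ and $D=r/4$. This gives (9).

*Case $m\ge m_0$.* Here $\delta>0$. Let the $V_i$ be independent fair bits, let $f(V)\in\{0,1\}$ be their parity, and let $R$ be the point mass at $y_{f(V)}$. Set $u(X,y_1)=-u(X,y_0)=1/(2\delta)$. Then $h=f(V)-1/2$ and $\operatorname{Var}(u)=1/(4\delta)$, so $D=(1+r-\delta)/(4\delta)$. Since $m<k$, we have $\beta_m=1/4$, and (9) follows.

*Case $1\le m<m_0$.* Define
$$
\gamma=\Big\{\frac{mr}{\kappa(1-m\delta)}\Big\}^{1/2},\qquad w=1-\delta\gamma,\qquad \tau=\gamma/w .
$$
The condition $m<m_0$ is equivalent to $m\delta^2r<\kappa(1-m\delta)$, so $w>0$. Draw $\xi\sim\operatorname{Beta}(\tau/2,\tau/2)$, and let the $V_i$ be conditionally independent Bernoulli$(\xi)$ variables. Let $f(V)=\bar V=k^{-1}\sum_iV_i$, let $R$ be the point mass at $y_{k\bar V}$, and set
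$$
u(X,(i,j))=w\,(X_{ij}-\tfrac12),\qquad u(X,y_j)=(w+\gamma)\,(j/k-\tfrac12).
$$
In the notation of (5),
$$
\mu=w(\bar V-\tfrac12),\qquad e=\gamma(\bar V-\tfrac12),\qquad \sigma^2=w^2\bar V(1-\bar V).
$$
Since $w+\delta\gamma=1$, we obtain $h=\bar V-1/2$.

Let $v_0=\operatorname{Var}(\xi)=1/\{4(1+\tau)\}$. The beta-binomial moments are
$$
\operatorname{Var}(\bar V)=v_0\Big(1+\frac\tau k\Big),\qquad
\mathbb E\,\bar V(1-\bar V)=\tau v_0\Big(1-\frac1k\Big),\qquad
\mathbb E\operatorname{Var}(\xi\mid V_I)=\frac{\tau v_0}{\tau+|I|}.
$$
In particular, $D\ge r\operatorname{Var}(h)\ge rv_0$. Equality holds in (5), and $r+\kappa\delta\gamma^2=\kappa\gamma^2/m$. Therefore,
$$
D=(r+\kappa\delta\gamma^2)\operatorname{Var}(\bar V)+\kappa w^2\,\mathbb E\,\bar V(1-\bar V)
\le\Big(1+\frac\tau k\Big)\frac{v_0\kappa\gamma(\gamma+mw)}{m}. \tag{10}
$$
Moreover, $\mathbb E(\bar V\mid V_I,\xi)=k^{-1}\sum_{i\in I}V_i+(1-|I|/k)\xi$. The conditional law of total variance then gives
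$$
\beta_m\ge\Big(1-\frac mk\Big)^2\frac{\tau v_0}{\tau+m}=\Big(1-\frac mk\Big)^2\frac{v_0\gamma}{\gamma+mw}. \tag{11}
$$
Since $\gamma+mw=m+\gamma(1-m\delta)$,
$$
\frac\kappa m(\gamma+mw)^2=\big\{\sqrt{m\kappa}+\sqrt{r(1-m\delta)}\big\}^2=\frac1{g(m)}.
$$
Dividing (11) by (10) yields $\beta_m/D\ge g(m)(1-m/k)^2/(1+\tau/k)$. This proves (9).

*Step 3: conclusion.* The population and $u$ were chosen without reference to $\Phi$. For each value of the seed, $\Phi(Q,\omega)$ is a function of $J$ with at most $M$ values. Applying Lemma 7 and (8), and averaging over the seed, gives $L\ge\beta_m-(2^{m+1}+1)/k$. By (9),
$$
\frac LD\ge g(m)-\frac{C_1(2^{m+1}+2)}{k}.
$$
Since $1/k\le2\rho^{1/(4m+5)}$, this proves (3). ∎

### A.6 Proof of Lemma 7

We first partition most of $[\ell]^k$ into sets on which at most $m$ coordinates are fixed and the others are well spread. We then show that, on each such set, the rows of $X$ belonging to the spread coordinates are nearly independent of $V$.

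Call a nonempty set $B\subseteq[\ell]^k$ *good* if there is $I\subseteq[k]$ with $|I|\le m$ such that all elements of $B$ agree on $I$ and
$$
|\{j\in B:j_F=b\}|\le s^{-|F|}|B|\qquad\text{for all }F\subseteq[k]\setminus I,\ b\in[\ell]^F. \tag{12}
$$
We claim that every $A\subseteq[\ell]^k$ with $|A|>(s/\ell)^{m+1}\ell^k$ contains a good set. Choose $I$ maximal under inclusion such that, for some $a\in[\ell]^I$, the set $B=\{j\in A:j_I=a\}$ has $|B|\ge s^{-|I|}|A|$. Such an $I$ exists because the empty set qualifies. Since $|B|\le\ell^{k-|I|}$,
$$
(s/\ell)^{|I|}\ge|A|/\ell^k>(s/\ell)^{m+1},
$$
and so $|I|\le m$. For nonempty $F$ disjoint from $I$, maximality bounds the left side of (12) by $s^{-|I|-|F|}|A|\le s^{-|F|}|B|$. This proves the claim.

Remove good sets from each level set of $\psi$ for as long as possible. This produces disjoint good sets, on each of which $\psi$ is constant. By the claim, the probability $p$ that $J$ lies in none of them is at most $M(s/\ell)^{m+1}$.

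Fix one of these sets $B$, with fixed coordinates $I$, and condition on $J\in B$. The law of $V$ is unchanged. Let $X'$ consist of the rows of $X$ outside $I$. Given $V=z$, the array $X'$ is independent of the rows in $I$. Its density with respect to the uniform distribution is
$$
p_z(x)=\frac1{|B|}\sum_{j\in B}\ \prod_{i\notin I}2\cdot\mathbf 1(x_{i,j_i}=z_i).
$$
Let $J'$ and $J''$ be independent and uniform on $B$, and let $\mathbb E_0$ denote expectation over a uniform array. By (12) and $k\le s$,
$$
\mathbb E_0\,p_z^2=\mathbb E\prod_{i\notin I}\{1+\mathbf 1(J_i'=J_i'')\}
=\sum_{F\subseteq[k]\setminus I}\Pr(J'_F=J''_F)\le\Big(1+\frac1s\Big)^k\le1+\frac{2k}s .
$$
Cauchy–Schwarz gives $\tfrac12\mathbb E_0|p_z-1|\le\sqrt{k/s}$ for every $z$. Hence the law of $(V,X)$ given $J\in B$ is within total variation distance $\sqrt{k/s}$ of the law obtained by replacing $X'$ with fresh fair bits.

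Under the modified law, $X$ consists of $V_I$, in fixed positions, and independent noise. Every function of $X$ then has mean squared error at least $\beta_m$ for $f(V)$. On the event $J\in B$, the predictor $\widehat f=\mathbb E\{f(V)\mid X,\psi(J)\}$ is a function of $X$ alone, and its squared error lies in $[0,1]$. Therefore,
$$
\mathbb E\big[\{f(V)-\widehat f\}^2\mid J\in B\big]\ge\beta_m-\sqrt{k/s}.
$$
Summing over the good sets gives a total error of at least $(1-p)(\beta_m-\sqrt{k/s})\ge\beta_m-\sqrt{k/s}-p$. ∎

### A.7 Proof of Corollary 6

In part (a), Theorem 5 gives the lower bound. Theorem 2 gives the upper bound for $m\ge1$, and $G\le1/r$ gives it for $m=0$. For $m=\lfloor\alpha\rfloor$, we have $\binom{K+m-1}{m}\le K^m\le\lfloor K^\alpha\rfloor=o(K^{m+1})$.

For part (b), construct the population of Appendix A.5 on $K'$ points of $\mathcal Y$, with $M=(K')^m$. In this population, every support point of every $Q$ has probability $1/k$. For each seed, the summary therefore takes at most $M$ values on these distributions, which is all that Step 3 uses. Hence $G(\Phi)\ge g(m)-C(K')^{-1/(4m+5)}$, and we let $K'\to\infty$. This bound applies to $\Phi_m$ as well, and Theorem 2 gives $G(\Phi_m)=g(m)$. ∎

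### A.8 Proof of Remark 1

Only the proof of Theorem 5 uses covariates. Conditioning its population on $X=x$ gives a population without covariates that satisfies Assumption 2. Let $L_x$ and $D_x$ be the quantities in (4) for this population and the function $u(x,\cdot)$. Then $L=\mathbb EL_X$ and $D\ge\mathbb ED_X$, and $D_x=0$ implies $L_x=0$. Consequently, if $L>0$, some $x$ has $D_x>0$ and $L_x/D_x\ge L/D$.

For the second assertion, use the array construction with $k=2m$, $\ell=\lfloor K/k\rfloor$, independent fair bits $V_i$, $R=Q$, $f(V)=\bar V$ and $u(X,(i,j))=X_{ij}$. Now $X$ is independent of $(Q,Y)$, so conditioning on $X=x$ gives the same population for every $x$ and changes only the estimand. Direct calculation gives
$$
\beta_m=\frac1{16m},\qquad D=\frac{1+r}{4}-\frac1{8m}.
$$
If $\rho=M/K^{m+1}\to0$, take $s=\rho^{-1/(m+2)}$. Then $k\le s<\ell$ for large $K$, and both error terms in Lemma 7 tend to zero. Thus $L/D\ge\{4m(1+r)-2\}^{-1}-o(1)$, and the preceding paragraph supplies the estimand. ∎
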